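# THE EFFICIENCY OF LIFSCHITZ'S KNAPSACK ALGORITHM: A DIRECT COUNT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For a knapsack problem with $n$ items whose weights and values are independent and have a common continuous distribution, Lifschitz's algorithm examines $\sum_{k=0}^n\binom nk/k!$ vectors on average. We prove this by counting antichains, using two classical observations, and show without Stirling's formula that the sum lies between $e^{2\sqrt n-1}/(n+1)$ and $e^{2\sqrt n}$.

In filling a knapsack there is no reason to take an item while leaving out one that is both lighter and more valuable. Lifschitz [1] determined how many of the $2^n$ possible selections survive this rule, on average, when the data are random. His proof translates the question into one about permutations, splits a permutation at its largest entry, derives a recurrence for the mean, and verifies the formula by an induction involving binomial identities. The growth of the mean is then found by locating the largest term and applying Stirling's formula.

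The proof below needs no recurrence, induction or binomial identity. A surviving selection is determined by its worst items, and these form an antichain. There are $\binom nk$ sets of $k$ items, and each is an antichain with probability $1/k!$. The growth of the sum then comes from the inequality $\binom nk\leqslant n^k/k!$, which we use for both the upper and the lower bound.

Both counting steps are classical. The correspondence between order ideals and antichains is in [2, §3.1]. The term $\binom nk/k!$ is the mean number of increasing subsequences of length $k$ in a random permutation, a calculation that goes back at least to Hammersley [3]. The closest earlier work is that of Lifschitz and Pittel [4] on the total number of increasing subsequences, whose mean is the same sum; see also [5] and [6]. I have not been able to consult the text of [4], and the connection with the knapsack problem may well be made there. I therefore claim no priority for the argument of §2. It is much simpler than the proof in [1], but I cannot certify that it is strictly simpler than every proof already known. I know no source for the argument of §3. Its merit is brevity, since the sum is the Laguerre value $L_n(-1)$, for which Perron's formula gives sharper asymptotics [7, §8.22]. None of the cited results is assumed in the proofs.

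**1.** We keep the notation of [1]. A problem $p=\langle a,c,w\rangle$ consists of weights $a_1,\ldots,a_n$, values $c_1,\ldots,c_n$ and a capacity $w$, all nonnegative, with $n\geqslant1$. One seeks a vector $x\in\{0,1\}^n$ that maximizes $\sum c_ix_i$ under the constraint $\sum a_ix_i\leqslant w$.

Write $i<_pj$ when $a_i\geqslant a_j$ and $c_i\leqslant c_j$, with the further requirement $i>j$ if both are equalities. This is a strict partial order on $\{1,\ldots,n\}$, and $i\leqslant_pj$ will mean that $i<_pj$ or $i=j$. The algorithm examines the vectors of the set

$$B_p=\{x\in\{0,1\}^n:\ x_i\leqslant x_j\text{ whenever }i<_pj\}.$$

THEOREM. *Let $p$ be a random problem whose weights are almost surely distinct. Suppose that $c_1,\ldots,c_n$ are independent with a common continuous distribution, and that the vector $c$ is independent of $a$. Then*

$$E|B_p|=\sum_{k=0}^n\frac1{k!}\binom nk .$$

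COROLLARY. *Under the same assumptions,*

$$\frac{e^{2\sqrt n-1}}{n+1}\leqslant E|B_p|\leqslant e^{2\sqrt n}.$$

*In particular, $\ln E|B_p|\sim2\sqrt n$.*

In [1] all the components of $a$ and $c$ are independent, identically distributed and continuous. The weights are then almost surely distinct, so these statements contain the Theorem and Corollary of that paper.

**2.** An *antichain* is a subset of $\{1,\ldots,n\}$, possibly empty, in which no two elements are related by $<_p$.

LEMMA. *For every $p$, the number of antichains is $|B_p|$.*

PROOF. Given $x\in B_p$, let $A$ be the set of $<_p$-minimal elements of $\{i:x_i=1\}$. This is an antichain, and it determines $x$, because

$$x_j=1\iff i\leqslant_pj\text{ for some }i\in A. \tag{$*$}$$

Here $\Rightarrow$ holds by finiteness, and $\Leftarrow$ holds by the definition of $B_p$. Conversely, let $A$ be any antichain and define $x$ by $(*)$. Then $x\in B_p$ by transitivity, and the minimal elements of $\{i:x_i=1\}$ are exactly the elements of $A$. Thus $x\mapsto A$ is a bijection. ∎

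PROOF OF THE THEOREM. Condition on the weights, which leaves the distribution of $c$ unchanged. If $a_i<a_j$, then $i$ and $j$ are unrelated exactly when $c_i<c_j$. Hence a set $\{i_1,\ldots,i_k\}$, listed in order of increasing weight, is an antichain exactly when

$$c_{i_1}<c_{i_2}<\cdots<c_{i_k}.$$

These $k$ values are almost surely distinct and their $k!$ orderings are equally likely, so this event has probability $1/k!$. By the Lemma and linearity of expectation,

$$E|B_p|=\sum_{A\subseteq\{1,\ldots,n\}}P[A\text{ is an antichain}]=\sum_{k=0}^n\binom nk\frac1{k!}.\qquad∎$$

**3.** For the Corollary, put

$$u_k=\binom nk n^{-k/2},\qquad v_k=\frac{n^{k/2}}{k!}\qquad(0\leqslant k\leqslant n).$$

The Theorem says that $E|B_p|=\sum u_kv_k$, and $u_k\leqslant v_k$ because $\binom nk\leqslant n^k/k!$. Using the Cauchy–Schwarz inequality in the first step, we get

$$\frac1{n+1}\Big(\sum u_k\Big)^2\leqslant\sum u_k^2\leqslant E|B_p|\leqslant\sum v_k^2\leqslant\Big(\sum v_k\Big)^2 .$$

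The exponential series gives $\sum v_k\leqslant e^{\sqrt n}$. The binomial theorem and the inequality $\ln(1+t)\geqslant t-t^2/2$ for $t\geqslant0$ give

$$\sum u_k=\big(1+1/\sqrt n\,\big)^n\geqslant e^{\sqrt n-1/2}.$$

Both bounds follow, and hence $\ln E|B_p|=2\sqrt n+O(\ln n)$. ∎

## References

1. V. Lifschitz, *The efficiency of an algorithm of integer programming: a probabilistic analysis*, Proc. Amer. Math. Soc. **79** (1980), no. 1.

2. R. P. Stanley, *Enumerative combinatorics*, Vol. 1, 2nd ed., Cambridge Univ. Press, Cambridge, 2012.

3. J. M. Hammersley, *A few seedlings of research*, Proc. Sixth Berkeley Sympos. Math. Statist. Probab., Vol. I, Univ. of California Press, Berkeley, 1972, pp. 345–394.

4. V. Lifschitz and B. Pittel, *The number of increasing subsequences of the random permutation*, J. Combin. Theory Ser. A **31** (1981), 1–20.

5. R. G. Pinsky, *Law of large numbers for increasing subsequences of random permutations*, Random Structures Algorithms **29** (2006), 277–295.

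6. *The On-Line Encyclopedia of Integer Sequences*, entry A002720, https://oeis.org/A002720.

7. G. Szegő, *Orthogonal polynomials*, 4th ed., Amer. Math. Soc. Colloq. Publ., Vol. 23, Amer. Math. Soc., Providence, R.I., 1975.
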